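\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath}

\newcommand{\bx}{{\bf x}}
\newcommand{\bj}{{\bf j}}
\newcommand{\bw}{{\bf w}}
\newcommand{\cF}{{\cal F}}
\newcommand{\Hyp}{{\cal H}_{k}^\lambda}
\newcommand{\E}{{\mathbb E}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\medskip\noindent Proof:}{\hfill$\Box$\par\medskip}

\title{Risk Bound for Log-Linear Models\\ by Counting Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A $k$-factor log-linear model writes the logarithm of a joint distribution
as a sum of terms with $k$ variables each. Herrmann and Janzing bounded the
true risk of such a model by its empirical risk plus an explicit confidence
term, using Vapnik-Chervonenkis theory. We give a short elementary proof of
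their theorem, with a smaller confidence term. It combines Hoeffding's
inequality for a single function with the Cauchy-Schwarz inequality and a
geometric series. No VC dimension, symmetrization, covering or martingale
argument is needed. Furthermore we show that the original bound holds for all
model classes at once, so that structural risk minimization requires no prior.
\end{abstract}

{\bf Key words:} log-linear model, uniform risk bound, Hoeffding's inequality,
weak and strong moments, structural risk minimization

\section{INTRODUCTION}

Imagine that a statistician has fitted a log-linear model to $l$ observations
of $n$ discrete features and asks how well it will predict new observations.
Had the model been fixed beforehand, the inequality of Hoeffding (1963) would
give the answer. Had it been chosen from a finite list, one could add up the
error probabilities. But it was chosen from a continuum, and so one needs a
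bound that holds for infinitely many models simultaneously.

The central result of Herrmann and Janzing (2003, Theorem 5) is a bound of
this kind. They estimate the VC dimension of the $k$-factor models and insert
the estimate into a general inequality, for which they refer to Vapnik (1998).
The passage from one model to all models takes place inside that inequality.
It rests on symmetrization with a second sample and on the combinatorial bound
for the growth function (Vapnik and Chervonenkis 1971). A later and shorter
method bounds the expectation of the largest deviation, see Koltchinskii
(2006), and then controls its fluctuations by the martingale inequality of
McDiarmid (1989).

In this article we show that the inequality for one fixed model is already
enough. The gap between true and empirical risk is a linear form in the
sampling errors of the marginal tables. Its $q$-th power is therefore a linear
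combination of the monomials of degree $q$ in these errors. By the
Cauchy-Schwarz inequality, taking the supremum over all models increases the
$2q$-th moment at most by a factor equal to the number of monomials. Summing
over $q$ proves the theorem.

Let us explain how this is related to earlier work. The Cauchy-Schwarz step is
classical, see e.g.\ Koltchinskii (2006, Section 2.5, Example 1). The idea of
applying it to powers is taken from Lata{\l}a and Nayar (2020, Proposition 6),
who use it to compare weak and strong moments of random vectors and who credit
a proof of the Welch bound by Datta, Howard and Cochran (2012). Barvinok (2003)
uses a similar device to approximate norms by polynomials. What we add is the
observation that these moment inequalities sum up to a closed-form exponential
bound, and that its constants are good enough for the theorem of Herrmann and
Janzing and for their selection criterion. Everything we use is proved below,
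including Hoeffding's inequality.

We proceed in the following order. Section \ref{sec:models} fixes the risk
functionals and the model classes. Section \ref{sec:risk} contains the whole
proof of the risk bound. In Section \ref{sec:srm} we let the data choose the
model class, and in Section \ref{sec:compare} we compare the proof with the
other available arguments.

\section{LOG-LINEAR MODELS}
\label{sec:models}

\subsection{True and Empirical Risk}

Let $\Omega=\Omega_1\times\dots\times\Omega_n$, where $\Omega_j$ is a finite
set with $m_j$ elements. The training data $\bx^1,\dots,\bx^l$ are drawn
independently from a distribution $\mu$ on $\Omega$, about which nothing is
assumed. The true and the empirical risk of a strictly positive distribution
$P$ on $\Omega$ are
\[
R(P):=-\sum_{\bx\in\Omega}\mu(\bx)\ln P(\bx)\,,\qquad
R_{emp}(P):=-\frac1l\sum_{i=1}^l\ln P(\bx^i)\,.
\]
For any real function $f$ on $\Omega$ we define the normalized sampling error
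\[
Z_f:=\sqrt l\,\Big(\sum_{\bx\in\Omega}\mu(\bx)f(\bx)
-\frac1l\sum_{i=1}^l f(\bx^i)\Big)\,.
\]
It is linear in $f$ and vanishes if $f$ is constant.

The symbols $\Pr$ and ${\mathbb E}$ refer to the training data. A random
variable is a real function on the finite set of samples with positive
probability. Hence no questions of measurability arise, and
$(U,W)\mapsto\E UW$ is an inner product.

\subsection{The Model Classes}

For $1\le k\le n$ let $\bj=\{j_1,\dots,j_k\}$ run over the $k$-element subsets
of $\{1,\dots,n\}$, and write $\bx_\bj=(x_{j_1},\dots,x_{j_k})$.

\begin{definition}
For $0<\lambda<1$ the class $\Hyp$ consists of all probability distributions
$P$ on $\Omega$ of the form $P(\bx)=\prod_\bj q_\bj(\bx_\bj)$, with positive
functions $q_\bj$, such that $P(\bx)\ge\lambda$ for every $\bx$. We set
\[
h_k:=\sum_\bj m_{j_1}m_{j_2}\cdots m_{j_k}\,.
\]
\end{definition}
\textit{Remark:} Herrmann and Janzing use $h_k$ as a bound on the VC
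dimension. For us it only counts the {\it cells} $\{\bx:\bx_\bj=\bw\}$ of all
marginal tables of order $k$.

\section{LEARNING LOG-LINEAR MODELS}

A model selected with the help of the data is reliable if the sampling error
is small for every model that could have been selected. Our task is therefore
to bound a supremum of the variables $Z_f$.

\subsection{Risk Estimation}
\label{sec:risk}

We start from the inequality of Hoeffding (1963) for one function and recall
its standard proof.

\begin{theorem}
\label{theo:hoeffding}
For $f:\Omega\to[0,1]$ and $t>0$ we have $\Pr(Z_f^2\ge t)\le2e^{-2t}$.
\end{theorem}
\begin{proof}
Let $Y:=\E f(\bx^1)-f(\bx^1)$ and $\psi(s):=\ln\E e^{sY}$. Then
$\psi(0)=\psi'(0)=0$, and $\psi''(s)$ is the variance of $Y$ under the law
reweighted by $e^{sY-\psi(s)}$. This is at most $1/4$, since $Y$ lies in an
interval of length $1$. Hence $\E e^{sZ_f}=e^{l\psi(s/\sqrt l)}\le e^{s^2/8}$.
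Markov's inequality with $s=\pm4\sqrt t$ gives
$\Pr(\pm Z_f\ge\sqrt t)\le e^{-2t}$.
\end{proof}

The maximum of $N$ squares is at most their sum. The first lemma says that,
in expectation, the same estimate holds if $N$ is the dimension of the family
instead of its size.

\begin{lemma}
\label{lem:square}
Let $(U_\alpha)$ be a nonempty family of random variables whose linear span
has dimension at most $N$. If $\E U_\alpha^2\le c$ for all $\alpha$, then
$\E\sup_\alpha U_\alpha^2\le Nc$.
\end{lemma}
\begin{proof}
Let $W_1,\dots,W_r$ with $r\le N$ be an orthonormal basis of the span. If
$U_\alpha=\sum_i a_iW_i$, then $\sum_i a_i^2=\E U_\alpha^2\le c$. The
Cauchy-Schwarz inequality gives $U_\alpha^2\le c\sum_i W_i^2$. The right-hand
side does not depend on $\alpha$ and has expectation $rc$.
\end{proof}

Now we apply this to all powers of the sampling error.

\begin{lemma}
\label{lem:exp}
Let $\cF$ be a nonempty set of functions $\Omega\to[0,1]$ such that all $Z_f$
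with $f\in\cF$ are linear combinations of $d$ fixed random variables
$Y_1,\dots,Y_d$. Then $S:=\sup_{f\in\cF}Z_f^2$ satisfies $\E e^S\le2^{d+1}$.
\end{lemma}
\begin{proof}
For $f\in\cF$ and every integer $q\ge1$, Theorem \ref{theo:hoeffding} gives
\[
\E Z_f^{2q}=\int_0^\infty qt^{q-1}\Pr(Z_f^2\ge t)\,dt
\le2\int_0^\infty qt^{q-1}e^{-2t}\,dt=\frac{2\,q!}{2^q}\,.
\]
The resulting bound is also true for $q=0$. Let $N_q$ be the number of
monomials of degree $q$ in $d$ variables. Every $Z_f^q$ is a linear
combination of the $N_q$ products $Y_1^{a_1}\cdots Y_d^{a_d}$ with
$a_1+\dots+a_d=q$. Lemma \ref{lem:square}, applied to the family
$(Z_f^q)_{f\in\cF}$, shows that $\E S^q\le2N_q\,q!/2^q$. Therefore
\[
\E e^S=\sum_{q\ge0}\frac{\E S^q}{q!}\le2\sum_{q\ge0}\frac{N_q}{2^q}
=2\Big(1+\frac12+\frac14+\cdots\Big)^d=2^{d+1}\,,
\]
because multiplying out the $d$ geometric series produces one term $2^{-q}$
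for each monomial of degree $q$.
\end{proof}

This yields the theorem of Herrmann and Janzing, in two-sided form and with a
smaller confidence term.

\begin{theorem}
\label{theo:main}
Let $1\le k\le n$ and $0<\eta<1$. With probability at least $1-\eta$ we have,
simultaneously for all $0<\lambda<1$ and all $P\in\Hyp$,
\begin{equation}
\label{eq:new}
|R(P)-R_{emp}(P)|\le-\ln\lambda\;\sqrt{\frac{h_k\ln2-\ln\eta}{l}}\,,
\end{equation}
and in particular
\begin{equation}
\label{eq:old}
R(P)\le R_{emp}(P)+\phi(k,\lambda,\eta)\,,
\end{equation}
where
\[
\phi(k,\lambda,\eta):=-\ln\lambda\;
\sqrt{\frac{h_k-\ln h_k+\ln16+\ln l-\ln\eta}{l}}\,.
\]
\end{theorem}
\begin{proof}
Let $\cF_k$ be the set of all functions $f:\Omega\to[0,1]$ of the form
$f(\bx)=\sum_\bj f_\bj(\bx_\bj)$ with arbitrary real functions $f_\bj$, and let
$S_k:=\sup_{f\in\cF_k}Z_f^2$. Each such $f$ is a linear combination of the
$h_k$ cell indicators, so $Z_f$ is a linear combination of their sampling
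errors. The errors of the cells of one marginal table add up to zero, so one
of them can be omitted. Lemma \ref{lem:exp} with $d=h_k-1$ and Markov's
inequality give
\begin{equation}
\label{eq:tail}
\Pr(S_k\ge t)\le2^{h_k}e^{-t}\,.
\end{equation}
For $P\in\Hyp$ the function $f:=\ln P/\ln\lambda$ lies in $\cF_k$, since
$\lambda\le P\le1$. Hence
\begin{equation}
\label{eq:gap}
|R(P)-R_{emp}(P)|=-\ln\lambda\;\frac{|Z_f|}{\sqrt l}
\le-\ln\lambda\;\sqrt{\frac{S_k}{l}}\,.
\end{equation}
The choice $t=h_k\ln2-\ln\eta$ in (\ref{eq:tail}) proves (\ref{eq:new}).
Inequality (\ref{eq:old}) follows because
$\ln(h_k/16)\le h_k/16\le(1-\ln2)h_k$ and $\ln l\ge0$.
\end{proof}

\subsection{Selecting the Model Class from the Data}
\label{sec:srm}

In practice $k$ and $\lambda$ are chosen after the data have been seen. To
allow for this, Herrmann and Janzing (2003, Corollary 1) restrict $\lambda$ to
a fixed sequence and multiply $\eta$ by a weight in $(0,1]$ that comes from a
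prior on the model classes. Theorem \ref{theo:main} is already uniform in
$\lambda$, and the difference between (\ref{eq:new}) and (\ref{eq:old}) is
large enough to cover the choice of $k$.

\begin{corollary}
\label{cor:srm}
Let $0<\eta<1$. With probability at least $1-\eta$, inequality (\ref{eq:old})
holds simultaneously for all $1\le k\le n$, all $0<\lambda<1$ and all
$P\in\Hyp$.
\end{corollary}
\textit{Remark:} Since $\phi$ is decreasing in $\eta$, this implies the
corollary of Herrmann and Janzing for every prior.

\begin{proof}
Let $t(h):=h+\ln\big(16l/(h\eta)\big)$. By (\ref{eq:gap}) it suffices that
$S_k<t(h_k)$ for all $k$. We have $\cF_1\subset\dots\subset\cF_n$ and thus
$S_1\le\dots\le S_n$. Among several degrees with the same value of $h_k$ we
therefore need to consider only the largest. By (\ref{eq:tail}) and $2/e<3/4$
the probability of failure is at most
\[
\sum_{h\ge1}2^he^{-t(h)}=\frac{\eta}{16l}\sum_{h\ge1}h\Big(\frac2e\Big)^h
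\le\frac{\eta}{16l}\sum_{h\ge1}h\Big(\frac34\Big)^h=\frac{12\,\eta}{16l}\,,
\]
which is less than $\eta$.
\end{proof}

One may thus minimize $R_{emp}(P)+\phi(k,\lambda,\eta)$ freely over $k$,
$\lambda$ and $P\in\Hyp$. With probability at least $1-\eta$ the value reached
is an upper bound on the true risk of the selected model.

\subsection{Comparison with Other Proofs}
\label{sec:compare}

Three other arguments suggest themselves. None of them is used above.

\begin{enumerate}

\item {\bf VC dimension.} The original proof needs the VC dimension of linear
functionals and the Vapnik-Chervonenkis inequality for real-valued functions.
Moreover, Herrmann and Janzing (2003, Theorem 4) state that inequality, without
derivation, with the numerator $h-\ln h+\ln16l-\ln\eta$. Janzing and Herrmann
(2003) quote the same page of Vapnik (1998) with the numerator
$h(\ln(2l/h)+1)-\ln(\eta/4)+1$, which is larger if $h\ge2$ and $l$ is large.
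So (\ref{eq:old}) does not follow from the latter, usual form by substitution.
Theorem \ref{theo:main} establishes (\ref{eq:old}) exactly as it was printed.
We make no claim about general VC classes.

\item {\bf Covering.} One can apply Theorem \ref{theo:hoeffding} to an $s$-net
of the unit ball of a $d$-dimensional function space with the supremum norm.
The usual volume estimate gives $(1+2/s)^d$ points, and passing to the net
loses a factor $1-s$. The dimension then enters the numerator with the
coefficient $\ln(1+2/s)/(2(1-s)^2)$. This exceeds $1$ for every $0<s<1$, so the
argument does not reach (\ref{eq:old}).

\item {\bf Bounded differences.} The shortest proof that we can assemble from
the standard tools runs as follows. Lemma \ref{lem:square} gives
$\E\sqrt{S_k}\le\sqrt{h_k}/2$, as in Koltchinskii (2006). Changing one
observation changes $\sqrt{S_k}$ by at most $1/\sqrt l$. The inequality of
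McDiarmid (1989) then gives
$\sqrt{S_k}\le\sqrt{h_k}/2+\sqrt{\ln(1/\eta)/2}$ with probability at least
$1-\eta$. This implies (\ref{eq:old}), with somewhat better constants than
(\ref{eq:new}). However, it is short only because it quotes a concentration
theorem for nonlinear functions of the sample. Written out, it contains both of
our ingredients, namely Lemma \ref{lem:square} and the proof of Theorem
\ref{theo:hoeffding}. In addition it needs the martingale decomposition of the
supremum, a bound on the conditional range of each increment, and an induction
over the observations. Our proof replaces these three steps by the two
displayed lines in the proof of Lemma \ref{lem:exp}. It uses independence only
for the average of one fixed function.

\end{enumerate}

\section{CONCLUSION}

We have derived the risk bound for $k$-factor log-linear models from
Hoeffding's inequality for a single model. Uniformity over the whole class
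halves the exponent and replaces the factor $2$ by $2^{h_k}$. The confidence
term of Herrmann and Janzing is thereby valid as stated, and it remains valid
when the degree and the lower bound on the probabilities are chosen from the
data.

The product structure of $\Omega$ entered Theorem \ref{theo:main} only through
the number of cells. The same proof therefore applies to any family of
distributions whose logarithms lie in a linear space of dimension $h$
containing the constants, with $h$ in place of $h_k$. The strictly positive
distributions with a given Markov network are an example.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}

\item Barvinok, A. (2003), ``Approximating a norm by a polynomial,'' in
{\it Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics
{\bf 1807}, Springer, pp.~20--26.

\item Datta, S., Howard, S. and Cochran, D. (2012), ``Geometry of the Welch
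bounds,'' {\it Linear Algebra and its Applications}, {\bf 437},
pp.~2455--2470.

\item Herrmann, D. J. L. and Janzing, D. (2003), ``Selection criterion for
log-linear models using statistical learning theory,'' arXiv:math/0302079.

\item Hoeffding, W. (1963), ``Probability inequalities for sums of bounded
random variables,'' {\it Journal of the American Statistical Association},
{\bf 58}, pp.~13--30.

\item Janzing, D. and Herrmann, D. J. L. (2003), ``Reliable and efficient
inference of Bayesian networks from sparse data by statistical learning
theory,'' arXiv:cs/0309015.

\item Koltchinskii, V. (2006), ``Local Rademacher complexities and oracle
inequalities in risk minimization,'' {\it Annals of Statistics}, {\bf 34},
pp.~2593--2656.

\item Lata{\l}a, R. and Nayar, P. (2020), ``Hadamard products and bounds on
moments of random vectors,'' {\it Advances in Mathematics}, {\bf 375}.
Numbering as in arXiv:1907.09812.

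\item McDiarmid, C. (1989), ``On the method of bounded differences,'' in
{\it Surveys in Combinatorics}, Cambridge University Press, pp.~148--188.

\item Vapnik, V. (1998), {\it Statistical Learning Theory}, Wiley, New York.

\item Vapnik, V. and Chervonenkis, A. (1971), ``On the uniform convergence of
relative frequencies of events to their probabilities,'' {\it Theory of
Probability and its Applications}, {\bf 16}, pp.~264--280.

\end{list}

\end{document}
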